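# A Universal Scientist for Vacillatory and Behaviorally Correct Concept Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osherson, Stob and Weinstein showed that one algorithm discovers a first-order definition of a target concept in every recursively axiomatizable class of models where any scientist can stabilize on such a definition. They asked what happens if conjectures need only be correct from some point on (BC-success). We construct an algorithm that is universal for BC-success as well, and that attains in each class the least possible bound on the number of conjectures retained in the limit. Every positive bound is needed for some finitely axiomatizable class. An elementary class turns out to be BC-solvable exactly when each pair of its members is solvable. We also characterize BC-solvability, by arbitrary and by computable scientists, for all classes of models.

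## 1 Introduction

In the paradigm of Osherson, Stob and Weinstein [10], a scientist receives the basic facts about an unknown model and seeks a formula that defines a target predicate $C$. As in Gold [7], success consists in settling on one correct conjecture. The central result of [10], its Theorem 15, provides an algorithm that succeeds on the models of a recursively enumerable theory whenever any scientist does. But a scientist may be right at almost every stage without ever settling. Open Question 35 of [10] asks how this behaviorally correct (BC) form of success relates to the original one, in elementary and nonelementary classes, and when a machine can achieve it.

The present paper strengthens the theorem and answers the question. Say that a scientist *$k$-solves* a class if in each environment it is eventually confined to at most $k$ conjectures, all correct. Theorem (13) below provides a single algorithm that $k$-solves every $k$-solvable, recursively axiomatizable class, without being told $k$. It also BC-solves every such class that is BC-solvable. The case $k=1$ is the theorem of [10], and each further value of $k$ brings in new, finitely axiomatizable classes. The proof rests on model-theoretic characterizations of $k$-solvability and BC-solvability, Theorems (17) and (20). Nonelementary classes are treated in Theorems (23) and (24).

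The closest earlier work concerns convergence to a single answer. Universal machines for related problems appear in [11, 12], and the connection between such convergence and existential-universal definability is developed there and in [8, 9, 2]. For learning isomorphism types, Bazhenov, Cipriani, Jain, San Mauro and Stephan [1] observe that BC-success adds no power. They show that pairwise learnability corresponds in their setting to the weaker criterion of partial learning. Bounded vacillation comes from recursion-theoretic learning, where it adds no power for functions [5] and yields a hierarchy for languages [4]. The latter hierarchy depends on the computability of learners, whereas ours holds for arbitrary scientists. Other borrowed ideas are credited where they are used.

## 2 Paradigm

### 2.1 Language and models

Let $\mathcal L$ be a countable, effectively presented first-order language with identity that contains a unary predicate $C$. A *model* is a countable structure for $\mathcal L$. The set of $C$-free formulas whose one free variable is $x$ is denoted $\mathcal L(x)$. For $\varphi\in\mathcal L(x)$, let $\delta_\varphi$ be $\forall x(Cx\leftrightarrow\varphi)$. We call $\varphi$ an *intension for* $\mathcal S$ if $\mathcal S\models\delta_\varphi$, and write $I(\mathcal S)$ for the set of these intensions. "Almost all" means all but finitely many.

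Background theories may use vocabulary that appears neither in data nor in conjectures. To allow for this, we fix a countable, effectively presented language $\mathcal L^+$ of which $\mathcal L$ is a decidable part. A *theory* is a set of $\mathcal L^+$-sentences, and $T_i$ is the $i$th recursively enumerable theory. All other formulas belong to $\mathcal L$. The setting of [10] is the case $\mathcal L^+=\mathcal L$.

**(1) DEFINITION:** $\mathrm{MOD}(T)$ is the class of $\mathcal L$-reducts of countable structures satisfying $T$. Such a class is called *pseudo-elementary*. It is *elementary* if $T$ can be chosen within $\mathcal L$.

By the Löwenheim–Skolem theorem, a sentence $\theta$ holds throughout $\mathrm{MOD}(T)$ iff $T\models\theta$. Compactness will be used in the following forms.

**(2) LEMMA:** Let $\mathcal K$ be pseudo-elementary.

(a) If each finite subset of a set $\Gamma$ of sentences has a model in $\mathcal K$, then so does $\Gamma$. Dually, if every member of $\mathcal K$ satisfies some sentence of $\Gamma$, then a finite subset of $\Gamma$ has the same property.

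(b) Let a tuple $(\mathcal U_1^m,\dots,\mathcal U_h^m)$ from $\mathcal K$ be given for each $m\in\omega$. Then there are an infinite $M\subseteq\omega$ and $\mathcal U_1,\dots,\mathcal U_h\in\mathcal K$ with this property: for each $j$ and each sentence $\theta$, the models $\mathcal U_j$ and $\mathcal U_j^m$ agree on $\theta$ for almost all $m\in M$. We call $(\mathcal U_1,\dots,\mathcal U_h)$ a *limit along* $M$.

*Proof:* Part (a) follows from the compactness and Löwenheim–Skolem theorems [6]. For (b), there are only countably many pairs $(j,\theta)$. So a diagonal argument gives an infinite $M$ along which each of the corresponding truth values is eventually constant. For each $j$, apply (a) to the sentences that are eventually true. ■

### 2.2 Data

A *basic* formula is an atomic formula or a negated atomic formula. SEQ is the set of finite sequences of basic formulas. For $\sigma\in\mathrm{SEQ}$ we write $var(\sigma)$ for its set of variables and $\bigwedge\sigma$ for the conjunction of its members. We write $\sigma\subseteq\gamma$ if $\sigma$ is an initial segment of $\gamma$. Empty conjunctions are true and empty disjunctions false.

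Let $g$ map the variables onto the domain $|\mathcal S|$. An *environment for $\mathcal S$ via $g$* is an $\omega$-sequence $e$ that lists exactly the basic formulas true in $\mathcal S$ under $g$. Its initial segment of length $n$ is $\bar e_n$. Isomorphic models have the same environments.

Let $\upsilon(\bar x)=\forall\bar y\,\chi(\bar x,\bar y)$, with $\chi$ quantifier-free, and let $\bar v$ be a tuple of variables as long as $\bar x$. We say that $\sigma$ *refutes $\upsilon$ at $\bar v$* if, for some tuple $\bar u$ from $var(\sigma)$, the formula $\neg\chi(\bar v,\bar u)$ is a truth-functional consequence of $\bigwedge\sigma$. This relation is decidable. Since $g$ is onto and $e$ decides every atomic formula, we have:

**(3)** Let $e$ be for $\mathcal S$ via $g$. If $\mathcal S\models\upsilon[g(\bar v)]$, then no $\bar e_n$ refutes $\upsilon$ at $\bar v$. Otherwise almost every $\bar e_n$ does.

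An $\exists\forall$ sentence has the form $\psi=\exists\bar x\,\upsilon(\bar x)$ with $\upsilon$ universal. Adding a vacuous quantifier if necessary, we take $\bar x$ to be nonempty. List effectively the tuples $\bar v_0,\bar v_1,\dots$ of variables that are as long as $\bar x$. Let $w(\psi,\sigma)$ be the least $j<length(\sigma)$ such that $\sigma$ does not refute $\upsilon$ at $\bar v_j$, or $length(\sigma)$ if there is no such $j$. This is the familiar device of counting discarded witnesses. The function $w$ is computable, and (3) immediately gives:

**(4) LEMMA:** Let $e$ be for $\mathcal S$, and let $\psi$ be an $\exists\forall$ sentence. If $\mathcal S\models\psi$, then $w(\psi,\bar e_n)$ is eventually constant. Otherwise it tends to infinity.

### 2.3 Scientists and success

A *scientist* is a function from SEQ to $\mathcal L(x)$, possibly partial and possibly uncomputable.

**(5) DEFINITION:** Let a scientist $\Psi$, a class $\mathcal K$ of models, and $k\ge1$ be given.

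(a) $\Psi$ *BC-solves* $\mathcal K$ if for every $\mathcal S\in\mathcal K$ and environment $e$ for $\mathcal S$, we have $\Psi(\bar e_n)\in I(\mathcal S)$ for almost all $n$.

(b) $\Psi$ *$k$-solves* $\mathcal K$ if for every such $\mathcal S$ and $e$ there is $H\subseteq I(\mathcal S)$, with at most $k$ members, such that $\Psi(\bar e_n)\in H$ for almost all $n$. If $H$ is required only to be finite, we say that $\Psi$ *$*$-solves* $\mathcal K$.

(c) $\mathcal K$ is *BC-solvable*, *$k$-solvable* or *$*$-solvable* if some scientist succeeds on it in the corresponding sense. *Solvable* means 1-solvable.

Solvability and BC-solvability are the notions of [10]. We shall also use a still more lenient criterion.

**(6) DEFINITION:** A *mixed scientist* $\mu$ assigns to each $\sigma\in\mathrm{SEQ}$ a probability distribution $\mu_\sigma$ on $\mathcal L(x)$. It *favors the truth in* $\mathcal K$ if for every $\mathcal S\in\mathcal K$ and environment $e$ for $\mathcal S$, we have $\mu_{\bar e_n}(I(\mathcal S))>1/2$ for almost all $n$.

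A scientist that BC-solves $\mathcal K$ yields such a $\mu$, by taking point masses. So does a coin-tossing scientist that has BC-success with probability above $1/2$ in each environment.

## 3 Examples

In the examples, the vocabulary of $\mathcal L$ consists of $C$ and a binary relation symbol $R$. The lemmas of this section hold for every $\mathcal L$.

### 3.1 Solvability by vacillation

Let $1\le j\le k$. A *bare $(k,j)$-rod* has points $u_1,\dots,u_k$, with $R$ true of just the pairs $(u_i,u_{i+1})$ and $C$ true of just $u_j$. A *tagged $(k,j)$-rod* has one more point $t$, outside $C$, and two more $R$-pairs, $(t,t)$ and $(t,u_j)$. Both rods are said to have *length* $k$. Let $\mathcal R$ be the class of models that are disjoint unions of rods, at most one of which is bare.

**(7) EXAMPLE:** Let $\mathcal R_k$ consist of the members of $\mathcal R$ whose rods all have length $k$. Then $\mathcal R_k$ is axiomatized by one sentence and is $k$-solvable.

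*Proof:* The axiom says that every point lies in a copy of one of the $2k$ rods of length $k$ that has no $R$-connection with its complement, and that at most one such copy is bare.

Let $\rho_k(y_1,\dots,y_k)$ be a $C$-free universal formula saying that the $y_i$ are distinct, that $R$ holds among them of just the pairs $(y_i,y_{i+1})$, and that no other point is $R$-related to any of them in either direction. In a member of $\mathcal R$, it holds precisely of a bare rod of length $k$, listed in order. Put

$$\tau(x)=\neg Rxx\wedge\exists y(Ryy\wedge Ryx),$$

$$\varphi_{k,j}(x)=\tau(x)\vee\exists\bar y(\rho_k(\bar y)\wedge x=y_j),\qquad \psi_{k,j}=\exists\bar y(\rho_k(\bar y)\wedge Cy_j).$$

The formula $\tau$ picks out the $C$-points of the tagged rods. Hence:

**(8)** If $\mathcal S\in\mathcal R$ has no bare rod, then $\tau$ and all the $\varphi_{k,j}$ are intensions for $\mathcal S$. If it has a bare $(k,j)$-rod, then $\varphi_{k,j}$ is an intension for $\mathcal S$.

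Given $\sigma$, conjecture $\varphi_{k,j}$ for the least $j\le k$ that minimizes $w(\psi_{k,j},\sigma)$. If there is no bare rod, all $k$ possible conjectures are correct. Otherwise exactly one $\psi_{k,j}$ is true, and by Lemma (4) the conjectures stabilize on $\varphi_{k,j}$. ■

### 3.2 Unsolvability

Our negative results use a version of the locking argument of Blum and Blum [3]; compare [10, Lemma 9].

A *position in* $\mathcal S$ is a pair $(\sigma,p)$ with $p:var(\sigma)\to|\mathcal S|$ and $\mathcal S\models\bigwedge\sigma[p]$. A position $(\gamma,q)$ *extends* it if $\sigma\subseteq\gamma$ and $p\subseteq q$. Let $A\subseteq\mathrm{SEQ}$. A position in $\mathcal S$ is *locked into* $A$ if $\gamma\in A$ for each of its extensions $(\gamma,q)$ in $\mathcal S$. An environment *ends in* $A$ if almost all its initial segments lie in $A$.

We write $\mathcal S\prec_1\mathcal U$ if $\mathcal S$ is a substructure of $\mathcal U$ and every existential formula with parameters from $\mathcal S$ that holds in $\mathcal U$ also holds in $\mathcal S$. For a substructure in a relational language, it suffices that every finite $F\subseteq|\mathcal U|$ embed into $\mathcal S$ by a map that fixes $F\cap|\mathcal S|$ pointwise.

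**(9) LEMMA:**

(a) Let $\mathbf A$ be a countable family of subsets of SEQ, and suppose that each environment for $\mathcal S$ ends in some member of $\mathbf A$. Then every position in $\mathcal S$ has an extension locked into some member of $\mathbf A$.

(b) Let $\mathcal S_0\prec_1\cdots\prec_1\mathcal S_r$. Suppose that some position in $\mathcal S_0$ is locked into $A_0$, and that for $1\le j\le r$ every environment for $\mathcal S_j$ ends in $A_j$. Then $A_0\cap\dots\cap A_r\ne\emptyset$.

*Proof of part (a).* Suppose that some position has no such extension. List $\mathbf A$ as $B_0,B_1,\dots$, with each member occurring infinitely often. List also $|\mathcal S|$, with repetitions if necessary. Starting from the given position, do the following at stage $n$.

1. Pass to an extension whose sequence is not in $B_n$.
2. Append $v=v$ for a new variable $v$, and assign to $v$ the $n$th element of $|\mathcal S|$.
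3. Assign values to the unassigned variables of the $n$th atomic formula, and append that formula or its negation, whichever is true.

The result is an environment for $\mathcal S$ that ends in no member of $\mathbf A$, a contradiction.

*Proof of part (b).* First, if $\mathcal S\prec_1\mathcal U$ and $(\sigma,p)$ is locked into $A$ in $\mathcal S$, then it is locked into $A$ in $\mathcal U$. To see this, let $(\gamma,q)$ extend it in $\mathcal U$, and let $\bar y$ list $var(\gamma)-var(\sigma)$. Then $p$ satisfies $\exists\bar y\bigwedge\gamma$ in $\mathcal U$, hence in $\mathcal S$. So some $(\gamma,q')$ extends $(\sigma,p)$ in $\mathcal S$, and $\gamma\in A$.

Now suppose that a position in $\mathcal S_j$ is locked into $A_0\cap\dots\cap A_j$, where $j<r$. It remains so in $\mathcal S_{j+1}$, where by (a) it has an extension that is also locked into $A_{j+1}$. By induction some position in $\mathcal S_r$ is locked into all the $A_j$. Its sequence lies in their intersection. ■

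**(10) LEMMA:**

(a) Let $\mathcal K$ be $k$-solvable [respectively, $*$-solvable], and let $\mathcal S\in\mathcal K$. Then there is $H\subseteq I(\mathcal S)$ of size at most $k$ [of finite size] with this property: whenever $\mathcal S=\mathcal S_0\prec_1\cdots\prec_1\mathcal S_r$ in $\mathcal K$, some member of $H$ is an intension for all the $\mathcal S_j$.

(b) If $\mathcal S\prec_1\mathcal U$ and some mixed scientist favors the truth in $\{\mathcal S,\mathcal U\}$, then $\mathcal S$ and $\mathcal U$ share an intension.

*Proof:* For (a), let $\Psi$ be a successful scientist. Apply (9)a to the sets $\{\gamma\mid\Psi(\gamma)\in H\}$, with $H\subseteq I(\mathcal S)$ of the permitted size. Some position in $\mathcal S$ is locked into one of them. Call that set $A_0$, and apply (9)b with $A_j=\{\gamma\mid\Psi(\gamma)\in I(\mathcal S_j)\}$ for $j\ge1$.

For (b), the two parts of Lemma (9) give $\gamma$ such that $\mu_\gamma(I(\mathcal S))>1/2$ and $\mu_\gamma(I(\mathcal U))>1/2$. So $I(\mathcal S)$ and $I(\mathcal U)$ intersect. ■

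**(11) EXAMPLE:** For $k\ge2$, the class $\mathcal R_k$ is not $(k-1)$-solvable. In particular, $\mathcal R_2$ is finitely axiomatizable and BC-solvable, but not solvable.

*Proof:* Let $\mathcal S$ consist of infinitely many tagged $(k,j)$-rods for each $j\le k$. Obtain $\mathcal U_j$ by adding a bare $(k,j)$-rod, using the same new points $u_1,\dots,u_k$ for every $j$. Given a finite $F\subseteq|\mathcal U_j|$, choose a tagged $(k,j)$-rod disjoint from $F$. Send the new points in $F$ to their counterparts in that rod, and fix the rest of $F$. This shows that $\mathcal S\prec_1\mathcal U_j$.

The models $\mathcal U_j$ have the same domain and the same relation $R$, but different extensions of $C$. So no two share an intension, and the set $H$ of (10)a must have at least $k$ members. ■

The next example concerns the failure of BC-solvability. Let $D$ be $\mathbb Q\times\mathbb Z$, ordered lexicographically, and let $O$ be the ordered sum $D+\{a\}+D+\{b\}+D$. Given $X\subseteq\omega$, interpret $R$ as the disjoint union of the strict order on $O$ with one directed cycle of length $n+2$ for each $n\in X$. Let $\mathcal O_X^a$ and $\mathcal O_X^b$ be the resulting models with $C=\{a\}$ and $C=\{b\}$.

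**(12) EXAMPLE:** There are formulas $\varphi_a,\varphi_b$ such that $\varphi_a\in I(\mathcal O_X^a)$ and $\varphi_b\in I(\mathcal O_X^b)$ for all $X$. But no pair $\{\mathcal O_X^a,\mathcal O_X^b\}$ is BC-solvable.

*Proof:* The formula $\forall y(Rxy\to\exists z(Rxz\wedge Rzy))$ holds of just $a$ and $b$. Let $\varphi_a$ and $\varphi_b$ define the earlier and the later of the points that satisfy it.

Form a substructure $\mathcal S$ of $\mathcal O_X^b$ by deleting the first copy of $D$, the point $a$, and the points $(0,z)$ with $z\ne0$ in the last copy of $D$. The negative and the positive rationals are each isomorphic to $\mathbb Q$. So $\mathcal S\cong\mathcal O_X^a$, with $b$ in the role of $a$.

The ordered part of $\mathcal S$ has no endpoints. Any two of its points either lie in the same intact copy of $\mathbb Z$ or have infinitely many points of $\mathcal S$ between them. Let $F\subseteq|\mathcal O_X^b|$ be finite; we may assume $b\in F$. The deleted points of $F$ can then be moved into $\mathcal S$, keeping the order and fixing the rest of $F$. This map respects $C$, since it is one-one and fixes $b$. Hence $\mathcal S\prec_1\mathcal O_X^b$.

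The models $\mathcal O_X^a$ and $\mathcal O_X^b$ differ only in $C$, so they share no intension. Now apply (10)b. ■

## 4 Theorems on vacillatory and behaviorally correct discovery

### 4.1 A universal scientist

Our main result is the following. The solvability assumed in its clauses may be by any scientist, computable or not.

**(13) THEOREM:** There is a total computable $f:\omega\times\mathrm{SEQ}\to\mathcal L(x)$ such that for every $i\in\omega$ the scientist $\Psi_i=\lambda\sigma f(i,\sigma)$ has finite range and satisfies:

(a) for every $k\ge1$, if $\mathrm{MOD}(T_i)$ is $k$-solvable, then $\Psi_i$ $k$-solves it;

(b) if $\mathrm{MOD}(T_i)$ is BC-solvable, then $\Psi_i$ BC-solves it, and indeed $k$-solves it for some $k$.

*Proof:* We reduce success to the existence of a finite object that can be found by searching for proofs. Let $\psi_0,\psi_1,\dots$ list the $\exists\forall$ sentences effectively, and put $t_m(\mathcal S)=\{j<m\mid\mathcal S\models\psi_j\}$.

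**(14) DEFINITION:** A *$k$-plan* consists of a number $m$, a family $P$ of subsets of $\{0,\dots,m-1\}$, and finite sets $H_t,D_t\subseteq\mathcal L(x)$ for $t\in P$, such that:

(a) each $H_t$ has at most $k$ members;

(b) whenever $t_0\subset\dots\subset t_r$ in $P$, with $r\ge0$, the set $H_{t_0}\cap D_{t_0}\cap\dots\cap D_{t_r}$ is nonempty.

The plan is *for* $\mathcal K$ if in addition:

(c) for every $\mathcal S\in\mathcal K$, the set $t=t_m(\mathcal S)$ belongs to $P$ and $D_t\subseteq I(\mathcal S)$.

**(15) LEMMA:** From a $k$-plan one can effectively obtain a total computable scientist with finite range that $k$-solves every class the plan is for.

*Proof of the lemma:*¹ Given $\sigma$, arrange the numbers $j<m$ in increasing order of $w(\psi_j,\sigma)$, breaking ties by the size of $j$. Regard the $m+1$ initial segments of this arrangement as sets. If none belongs to $P$, conjecture $x=x$. Otherwise let $t_0\subset\dots\subset t_r$ be those that do, and conjecture the first member of $H_{t_0}\cap D_{t_0}\cap\dots\cap D_{t_r}$.

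Suppose that the plan is for $\mathcal K$. Let $e$ be for $\mathcal S\in\mathcal K$, and put $t=t_m(\mathcal S)$. By Lemma (4), for all large $n$ the members of $t$ come first in the arrangement for $\bar e_n$, in an order independent of $n$. So $t$ is among $t_0,\dots,t_r$. Moreover $t_0$, being an initial segment of the fixed arrangement of $t$, is independent of $n$. The conjectures therefore eventually lie in the fixed set $H_{t_0}\cap D_t$. This is a subset of $I(\mathcal S)$ with at most $k$ members. ■

¹ This passage from a partial order to its chains is akin to the unfolding of labeled posets into forests in the theory of hierarchies of partitions; see [13] for that theory.

We return to the theorem. Condition (14)c says that the following sentence is true throughout $\mathcal K$:

$$\bigvee_{t\in P}\Big(\bigwedge_{j\in t}\psi_j\ \wedge\bigwedge_{j<m,\ j\notin t}\neg\psi_j\ \wedge\bigwedge_{\varphi\in D_t}\delta_\varphi\Big).$$

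Conditions (14)a,b are decidable. By the completeness theorem, we can therefore enumerate the triples $(i,k,\Pi)$ such that $k\ge 1$ and $\Pi$ is a $k$-plan for $\mathrm{MOD}(T_i)$.

To compute $f(i,\sigma)$, run this enumeration for $length(\sigma)$ steps. If no triple beginning with $i$ has appeared, output $x=x$. Otherwise, among those triples, select the earliest one with least $k$, and apply the scientist of Lemma (15) for its plan to $\sigma$.

For fixed $i$, the selection depends only on $length(\sigma)$. Once made, it changes only when $k$ decreases. So finitely many plans are used, and $\Psi_i$ has finite range. If $\mathrm{MOD}(T_i)$ has a $k$-plan, the final selection is a $k'$-plan for it with $k'\le k$. Then $\Psi_i$ $k$-solves $\mathrm{MOD}(T_i)$ by Lemma (15).

It remains to show that every $k$-solvable pseudo-elementary class has a $k$-plan, and that every BC-solvable one has a $k$-plan for some $k$. These facts are contained in Theorems (17) and (20) below. ■

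A plan is finite whether or not the background theory is enumerable. So the same argument gives:

**(16) COROLLARY:**

(a) Every pseudo-elementary class that is $k$-solvable [BC-solvable] is $k$-solved [BC-solved] by a computable scientist. No oracle for the theory is needed.

(b) The sets $\{i\mid\mathrm{MOD}(T_i)\text{ is BC-solvable}\}$ and $\{(i,k)\mid\mathrm{MOD}(T_i)\text{ is }k\text{-solvable}\}$ are recursively enumerable.

The optimal bound attained by $\Psi_i$ cannot in general be computed from $i$. Indeed, enumerate the axiom for $\mathcal R_2$, and add "there is no bare rod" if a given machine halts. The least bound is 1 if the machine halts and 2 otherwise.

### 4.2 Bounded vacillation

Write $\mathcal S\le_m\mathcal U$ if $t_m(\mathcal S)\subseteq t_m(\mathcal U)$. Write $\mathcal S\le\mathcal U$ if this holds for all $m$, that is, if every $\exists\forall$ sentence true in $\mathcal S$ is true in $\mathcal U$. These relations are reflexive and transitive. They also pass to limits: in the situation of (2)b, if $\mathcal U_j^m\le_m\mathcal U_l^m$ for infinitely many $m\in M$, then $\mathcal U_j\le\mathcal U_l$.

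**(17) THEOREM:** For pseudo-elementary $\mathcal K$ and $k\ge1$, the following are equivalent.

(a) $\mathcal K$ is $k$-solvable.

(b) For each $\mathcal S\in\mathcal K$ there is a set $H(\mathcal S)$ of at most $k$ formulas such that, whenever $\mathcal S=\mathcal S_0\le\dots\le\mathcal S_r$ in $\mathcal K$, some member of $H(\mathcal S)$ is an intension for all the $\mathcal S_j$.

(c) There is a $k$-plan for $\mathcal K$.

*Proof:* Lemma (15) shows that (c) implies (a). The next implication uses a standard application of the method of diagrams.

**(18) LEMMA:** Let $\mathcal K$ be pseudo-elementary, and let $\mathcal S\le\mathcal U$ with $\mathcal U\in\mathcal K$. Then $\mathcal S\prec_1\mathcal U'$ for some $\mathcal U'\in\mathcal K$ elementarily equivalent to $\mathcal U$.

*Proof of the lemma:* Let $\mathcal K=\mathrm{MOD}(T)$. Name the elements of $\mathcal S$ by new constants, and let $\Delta$ be the set of universal sentences true in $\mathcal S$ so expanded. A finite part of $\Delta$ is equivalent to one universal sentence $\upsilon(\bar c)$. The sentence $\exists\bar x\,\upsilon(\bar x)$ holds in $\mathcal S$, hence in $\mathcal U$, and $\mathcal U$ has an expansion satisfying $T$. So by compactness $T\cup\mathrm{Th}(\mathcal U)\cup\Delta$ has a countable model. Let $\mathcal U'$ be its $\mathcal L$-reduct.

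Since $\Delta$ includes the basic diagram of $\mathcal S$, we may take $\mathcal S$ to be a substructure of $\mathcal U'$. An existential formula with parameters that fails in $\mathcal S$ is contradicted by $\Delta$, so it fails in $\mathcal U'$. ■

*Proof that (a) implies (b).* Take $H(\mathcal S)$ from (10)a. Given $\mathcal S=\mathcal S_0\le\dots\le\mathcal S_r$ in $\mathcal K$, repeated use of Lemma (18) yields $\mathcal S\prec_1\mathcal S'_1\prec_1\cdots\prec_1\mathcal S'_r$ in $\mathcal K$, with each $\mathcal S'_j$ elementarily equivalent to $\mathcal S_j$. Since $I(\mathcal S'_j)=I(\mathcal S_j)$, the conclusion follows from (10)a.

*Proof that (b) implies (c).* Fix $\mathcal S\in\mathcal K$ and write $H(\mathcal S)=\{\varphi_1,\dots,\varphi_h\}$. We claim that for some $m$, to be called $m(\mathcal S)$, there are no $\mathcal U_1,\dots,\mathcal U_h\in\mathcal K$ such that:

**(19)** $\mathcal S\le_m\mathcal U_j$ and $\varphi_j\notin I(\mathcal U_j)$ for each $j$, and the $\mathcal U_j$ are pairwise comparable under $\le_m$.

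Otherwise choose such a tuple for every $m$, and let $(\mathcal U_1,\dots,\mathcal U_h)$ be a limit along some $M$. Then $\mathcal S\le\mathcal U_j$ and $\mathcal U_j\models\neg\delta_{\varphi_j}$ for each $j$. For each pair of indices, one direction of comparison holds for infinitely many $m\in M$. So the $\mathcal U_j$ are pairwise comparable under $\le$ and can be arranged in a chain above $\mathcal S$. No member of $H(\mathcal S)$ is an intension for the whole chain. This contradicts (b) and proves the claim.

For fixed $\mathcal S$, the condition $\mathcal S\le_{m(\mathcal S)}\mathcal U$ says that $\mathcal U$ satisfies a certain sentence, one that is true in $\mathcal S$. By (2)a there is a finite $\mathcal F\subseteq\mathcal K$ such that every $\mathcal U\in\mathcal K$ meets this condition for some $\mathcal S\in\mathcal F$. Choose $m$ at least as large as every $m(\mathcal S)$ with $\mathcal S\in\mathcal F$, and put $P=\{t_m(\mathcal U)\mid\mathcal U\in\mathcal K\}$.

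For $t\in P$, choose $\mathcal S_t\in\mathcal F$ with $t_{m(\mathcal S_t)}(\mathcal S_t)\subseteq t$, and put $H_t=H(\mathcal S_t)$. Let $D_t$ consist of those formulas in $\bigcup_{s\in P}H_s$ that are intensions for every $\mathcal U\in\mathcal K$ with $t_m(\mathcal U)=t$. Conditions (14)a,c hold by construction.

Suppose that (14)b fails for $t_0\subset\dots\subset t_r$, and let $\mathcal S=\mathcal S_{t_0}$. Each $\varphi_j\in H(\mathcal S)$ is then missing from one of $D_{t_0},\dots,D_{t_r}$. So there is $\mathcal U_j\in\mathcal K$ with $t_m(\mathcal U_j)\in\{t_0,\dots,t_r\}$ and $\varphi_j\notin I(\mathcal U_j)$. These models satisfy (19) for the number $m(\mathcal S)$, a contradiction. ■

### 4.3 Behaviorally correct success

BC-success allows infinitely many different conjectures in a single environment. We now show that in pseudo-elementary classes a uniform finite bound always suffices, and that every failure is witnessed by at most two models.

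**(20) THEOREM:** For pseudo-elementary $\mathcal K$, the following are equivalent.

(a) $\mathcal K$ is BC-solvable.

(b) Every subclass of $\mathcal K$ with at most two members is solvable.

(c) Some mixed scientist favors the truth in $\mathcal K$.

(d) Whenever $\mathcal S\le\mathcal U$ in $\mathcal K$, the models $\mathcal S$ and $\mathcal U$ share an intension.

(e) For some $k$ there is a $k$-plan for $\mathcal K$.

*Proof:* We use definition by cases. For $C$-free sentences $\alpha_j$ and formulas $\varphi_j\in\mathcal L(x)$, put

$$[\alpha_0:\varphi_0;\dots;\alpha_r:\varphi_r]=\bigvee_{j\le r}\Big(\alpha_j\wedge\bigwedge_{l<j}\neg\alpha_l\wedge\varphi_j\Big).$$

This formula belongs to $\mathcal L(x)$. It is equivalent to $\varphi_j$ in any model where $\alpha_j$ is the first true sentence on the list. The next lemma is a form of Beth's definability theorem (see [6]), and its proof is a standard patching argument.

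**(21) LEMMA:** Let $\mathcal J$ be a nonempty pseudo-elementary class in which any two members, equal or not, share an intension. Then one formula is an intension for all members of $\mathcal J$.

*Proof of the lemma:* For each $\mathcal S\in\mathcal J$ choose $\varphi_{\mathcal S}\in I(\mathcal S)$. Suppose that $\mathcal U\in\mathcal J$ satisfies all the $C$-free sentences true in $\mathcal S$, and let $\varphi$ be an intension for both. The $C$-free sentence $\forall x(\varphi\leftrightarrow\varphi_{\mathcal S})$ holds in $\mathcal S$, hence in $\mathcal U$. So $\varphi_{\mathcal S}\in I(\mathcal U)$.

By (2)a, some one $C$-free sentence $\alpha_{\mathcal S}$ true in $\mathcal S$ implies $\delta_{\varphi_{\mathcal S}}$ throughout $\mathcal J$. By (2)a again, there are $\mathcal S_0,\dots,\mathcal S_r$ such that every member of $\mathcal J$ satisfies some $\alpha_{\mathcal S_j}$. The required formula is $[\alpha_{\mathcal S_0}:\varphi_{\mathcal S_0};\dots;\alpha_{\mathcal S_r}:\varphi_{\mathcal S_r}]$. ■

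We return to the theorem. Lemma (15) shows that (e) implies (a), and we have noted that (a) implies (c).

*Proof that each of (b) and (c) implies (d).* Given $\mathcal S\le\mathcal U$ in $\mathcal K$, take $\mathcal U'$ from Lemma (18). Under either hypothesis some mixed scientist favors the truth in $\{\mathcal S,\mathcal U'\}$. By (10)b, $I(\mathcal S)$ meets $I(\mathcal U')=I(\mathcal U)$.

*Proof that (d) implies (b).* Let $\mathcal S,\mathcal U\in\mathcal K$. Since $\le$ is reflexive, (d) provides $\varphi\in I(\mathcal S)$ and $\varphi'\in I(\mathcal U)$. If the models share an intension, a constant scientist solves $\{\mathcal S,\mathcal U\}$. Otherwise (d) gives an $\exists\forall$ sentence $\psi$ true in $\mathcal S$ but not in $\mathcal U$, and another, $\psi'$, true in $\mathcal U$ but not in $\mathcal S$. Conjecture $\varphi$ if $w(\psi,\sigma)\le w(\psi',\sigma)$, and $\varphi'$ otherwise. By Lemma (4) this solves the pair.

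*Proof that (d) implies (e).* There is $m$ such that any $\mathcal S,\mathcal U\in\mathcal K$ with $\mathcal S\le_m\mathcal U$ share an intension. If not, choose a counterexample $(\mathcal S^m,\mathcal U^m)$ for each $m$, and take a limit $(\mathcal S,\mathcal U)$ along some $M$. Then $\mathcal S\le\mathcal U$, so by (d) some $\delta_\varphi$ holds in both. It therefore holds in both $\mathcal S^m$ and $\mathcal U^m$ for large $m\in M$, a contradiction.

Fix such an $m$, and put $P=\{t_m(\mathcal S)\mid\mathcal S\in\mathcal K\}$. Let $c$ range over the nonempty subsets of $P$ that are linearly ordered by inclusion. The class $\{\mathcal S\in\mathcal K\mid t_m(\mathcal S)\in c\}$ is pseudo-elementary, since it is defined within $\mathcal K$ by one sentence. Any two of its members are comparable under $\le_m$, so Lemma (21) gives a formula $\varphi_c$ that is an intension for all of them.

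Put $H_t=D_t=\{\varphi_c\mid t\in c\}$. Then (14)c holds. The intersection in (14)b contains $\varphi_c$ for $c=\{t_0,\dots,t_r\}$. Since there are finitely many $c$, condition (14)a holds for some $k$. ■

The strict inequality in Definition (6) cannot be relaxed. By Example (12), the class axiomatized by $\delta_{\varphi_a}\vee\delta_{\varphi_b}$ is not BC-solvable. Yet the uniform distribution on $\{\varphi_a,\varphi_b\}$ gives weight at least $1/2$ to the intensions of each of its members.

### 4.4 Nonelementary classes

For arbitrary classes we replace plans by countable objects. A *clause in* $\bar x$ is a formula $\alpha\vee\upsilon(\bar x)$, where $\alpha$ is any $C$-free sentence and $\upsilon$ is universal. Up to equivalence, clauses include all $C$-free sentences and all universal formulas in $\bar x$. A model *realizes* a set of clauses in $\bar x$ if one tuple of its elements satisfies them all. The finite tuple $\bar x$ may be empty.

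**(22) DEFINITION:** A *guide for* $\mathcal K$ is a sequence of triples $(\bar x_j,\pi_j,\varphi_j)$, $j\in\omega$, where $\pi_j$ is a set of clauses in $\bar x_j$ and $\varphi_j\in\mathcal L(x)$, such that:

(a) each $\mathcal S\in\mathcal K$ realizes some $\pi_j$;

(b) if $\mathcal S\in\mathcal K$ realizes $\pi_j$, then $\varphi_j\in I(\mathcal S)$.

The guide is *effective* if $\bar x_j$ and $\varphi_j$ are computable from $j$ and the $\pi_j$ are uniformly recursively enumerable.

Guides are modeled on the "tip-offs" by which Martin and Osherson [9] characterize convergence to a single answer. Tip-offs use only universal formulas. The added disjuncts $\alpha$ measure what BC-success gains: the scientist may proceed as though it knew the truth value of every $C$-free sentence.

**(23) THEOREM:** Let $\mathcal K$ be any class of models. Then $\mathcal K$ is BC-solvable iff it has a guide. It is BC-solvable by a computable scientist iff it has an effective guide.

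*Proof:* Suppose that $\Psi$ BC-solves $\mathcal K$. We may assume that $\Psi$ is total. In the computable case, replace $\Psi(\sigma)$ by the value of $\Psi$ on the longest initial segment of $\sigma$ where it halts within $length(\sigma)$ steps, or by $x=x$ if there is none. Along any environment for a member of $\mathcal K$ the lengths of these segments tend to infinity, so BC-success is preserved.

We index the guide by SEQ. Let $\bar x_\sigma$ list $var(\sigma)$, and let $\varphi_\sigma=\Psi(\sigma)$. Let $\pi_\sigma$ contain $\bigwedge\sigma$ and, for each $\gamma\supseteq\sigma$, the clause

$$\forall x\big(\Psi(\gamma)\leftrightarrow\Psi(\sigma)\big)\ \vee\ \forall\bar y\,\neg\textstyle\bigwedge\gamma,$$

where $\bar y$ lists $var(\gamma)-var(\sigma)$. Thus $p$ satisfies $\pi_\sigma$ in $\mathcal S$ iff $(\sigma,p)$ is a position in $\mathcal S$ and, for each of its extensions $(\gamma,q)$, the formulas $\Psi(\gamma)$ and $\Psi(\sigma)$ are equivalent in $\mathcal S$.

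By (9)a, each $\mathcal S\in\mathcal K$ has a position locked into $\{\gamma\mid\Psi(\gamma)\in I(\mathcal S)\}$. This gives (22)a. For (22)b, let $p$ satisfy $\pi_\sigma$ in $\mathcal S\in\mathcal K$. Take an environment $e$ for $\mathcal S$, via some $g\supseteq p$, that begins with $\sigma$. For large $n$, the formula $\Psi(\bar e_n)$ is an intension for $\mathcal S$ and is equivalent there to $\Psi(\sigma)$. So $\Psi(\sigma)\in I(\mathcal S)$. The guide is effective if $\Psi$ is computable.

Conversely, let a guide be given. Fix enumerations of the $\pi_j$. List as $(j_d,\bar v_d)$, $d\in\omega$, all pairs in which $\bar v_d$ is a tuple of variables as long as $\bar x_{j_d}$. Given $\sigma$ of length $n$ and $d\le n$, consider the clauses $\alpha\vee\upsilon$ that enter $\pi_{j_d}$ within $n$ steps and for which $\sigma$ refutes $\upsilon$ at $\bar v_d$. Let $\beta_d(\sigma)$ be the conjunction of their disjuncts $\alpha$. Put

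$$\Psi(\sigma)=[\beta_0(\sigma):\varphi_{j_0};\dots;\beta_n(\sigma):\varphi_{j_n}].$$

If the guide is effective, all this can be done computably.

Let $e$ be for $\mathcal S\in\mathcal K$ via $g$. Since $g$ is onto, there is a least $d$ such that $g(\bar v_d)$ satisfies $\pi_{j_d}$. By (3), $\beta_d(\bar e_n)$ is true in $\mathcal S$ for all $n\ge d$. For each $d'<d$, some clause of $\pi_{j_{d'}}$ has both disjuncts false at $g(\bar v_{d'})$. By (3) again, $\beta_{d'}(\bar e_n)$ is false for almost all $n$. So almost every $\Psi(\bar e_n)$ is equivalent in $\mathcal S$ to the intension $\varphi_{j_d}$. ■

Our last theorem shows that Corollary (16)a and Theorem (20) do not extend to all classes. The vocabulary is again $\{R,C\}$.

**(24) THEOREM:**

(a) Some class is BC-solved by a computable scientist but is not $*$-solvable.

(b) Some solvable class is BC-solved by no computable scientist.

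(c) Some class is not BC-solvable, although all its subclasses with at most two members are solvable.

*Proof of part (a).* Take the class $\mathcal R$. Pair the set $\{\neg\exists\bar y\,\rho_k(\bar y)\mid k\ge1\}$ with $\tau$, and pair each set $\{\rho_k(\bar y)\wedge Cy_j\}$ with $\varphi_{k,j}$. By (8) this is an effective guide, so a computable scientist BC-solves $\mathcal R$.

Let $\mathcal S$ consist of infinitely many copies of every tagged rod. For each $k$, the construction in Example (11) gives $k$ models $\mathcal U_j\in\mathcal R$ with $\mathcal S\prec_1\mathcal U_j$, no two of which share an intension. So no finite $H$ is as described in (10)a.

*Proof of parts (b) and (c).* Given a family $\mathbf X$ of subsets of $\omega$ and $\mathbf Z\subseteq\mathbf X$, put

$$\mathcal K_{\mathbf Z}=\{\mathcal O_X^a\mid X\in\mathbf Z\}\cup\{\mathcal O_X^b\mid X\in\mathbf X-\mathbf Z\}.$$

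By Example (12), for fixed $\mathbf X$ each scientist BC-solves $\mathcal K_{\mathbf Z}$ for at most one $\mathbf Z$.

For (b), let $\mathbf X$ be the family of singletons. Each $\mathcal K_{\mathbf Z}$ is solvable: wait for the data to reveal a cycle of distinct points, read $X$ from its length, and conjecture $\varphi_a$ or $\varphi_b$ according as $X\in\mathbf Z$ or not. There are uncountably many $\mathbf Z$ and only countably many computable scientists.

For (c), let $\mathbf X$ contain all subsets of $\omega$. Two distinct members of $\mathcal K_{\mathbf Z}$ disagree on a $C$-free sentence that asserts the existence of a cycle of some length. Definition by cases gives them a common intension, so a constant scientist solves the pair. There are $2^{2^{\aleph_0}}$ choices of $\mathbf Z$ and only $2^{\aleph_0}$ scientists. ■

## 5 Concluding remarks

Open Question 35 of [10] may now be answered. BC-solvability is strictly weaker than solvability, already for finitely axiomatizable classes. For elementary classes it is equivalent both to pairwise solvability and to $k$-solvability for some $k$, and it always implies BC-solvability by a computable scientist. For nonelementary classes all three assertions fail. There BC-solvability amounts to having a guide, and its computable version to having an effective guide.

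Lemma (21) depends on intensions being exact, since it uses the fact that two intensions for one model are equivalent in that model. This leaves the following problem.

**(25) OPEN QUESTION:** Suppose that a conjecture counts as correct when its extension differs from $C$ on only finitely many points. Is there a computable scientist that is universal for the resulting form of BC-success on recursively axiomatizable classes?
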